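# A SHORT PROOF OF THE LIMIT THEOREMS FOR SURVEY REGRESSION ESTIMATION WITH THE LASSO

Claude

*Autonomous unpublished manuscript*

Surveys with many auxiliary variables often use the lasso to fit the working model of a regression estimator. McConville, Breidt, Lee, and Moisen (2017) gave design-based central limit theorems for the lasso coefficients and the estimated total, along with a consistent variance estimator. They assume a fixed number of covariates, convergent moment matrices, a sampling fraction with limit in $(0,1)$, asymptotic normality and consistent covariance estimation for Horvitz-Thompson estimators, and a penalty of order $o(\sqrt N)$, where $N$ is the population size. Here these results are derived by comparing two values of the lasso criterion and applying Slutsky's theorem. No subgradients, limiting criterion, or theorem on convergence of minimizers is needed. Under the same design conditions, the argument shows that the results for the total hold for any sample-dependent penalty of order $o_{\mathrm p}(N)$, and that they extend to the adaptive lasso and to both lasso calibration estimators.

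KEYWORDS: Adaptive lasso; Central limit theorem; Design-based inference; Difference estimator; Model calibration; Weighted least squares.

## 1. INTRODUCTION

### 1.1 Model-Assisted Estimation with the Lasso

A probability sample $s$ is drawn from $U=\{1,\dots,N\}$ in order to estimate $t_y=\sum_{i\in U}y_i$. Write $I_i$ for the indicator that $i\in s$, and put $\pi_i=\mathrm E_{\mathrm p}(I_i)>0$, $\pi_{ij}=\mathrm E_{\mathrm p}(I_iI_j)$, and $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$. Each element has a covariate vector $\boldsymbol x_i=(1,x_{i1},\dots,x_{ip})^T$, with coordinates indexed from $0$ to $p$, and the population total of these vectors is known. All randomness comes from the design.

Each $\boldsymbol b\in\mathbb R^{p+1}$ determines an estimator of the total and a weighted residual sum of squares,

$$
\hat t(\boldsymbol b)=\sum_{i\in s}\frac{y_i-\boldsymbol x_i^T\boldsymbol b}{\pi_i}+\sum_{i\in U}\boldsymbol x_i^T\boldsymbol b,
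\qquad
Q(\boldsymbol b)=\sum_{i\in s}\frac{(y_i-\boldsymbol x_i^T\boldsymbol b)^2}{\pi_i}. \tag{1}
$$

The least squares coefficient vector $\boldsymbol\beta_N$ of the whole population gives the difference estimator $\hat t_{y,\mathrm{diff}}=\hat t(\boldsymbol\beta_N)$, which is design unbiased but cannot be computed from the sample. The minimizer $\tilde{\boldsymbol\beta}_N$ of $Q$ gives the generalized regression estimator, or GREG (Cassel, Särndal, and Wretman 1976). McConville et al. (2017) add the penalty of Tibshirani (1996), with $\lambda_N\ge0$, to obtain

$$
\hat{\boldsymbol\beta}_N=\underset{\boldsymbol b}{\operatorname{argmin}}\Big\{Q(\boldsymbol b)+\lambda_N\sum_{k=1}^p|b_k|\Big\},
\qquad
\hat t_{y,\mathrm{lasso}}=\hat t(\hat{\boldsymbol\beta}_N). \tag{2}
$$

Their main result is that $\hat{\boldsymbol\beta}_N$ is asymptotically normal about $\boldsymbol\beta_N$, and that $\hat t_{y,\mathrm{lasso}}$ is consequently equivalent to the difference estimator to first order.

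### 1.2 Limit Theory for the Lasso

For a linear model with independent errors, the standard fixed-$p$ argument is that of Knight and Fu (2000, theorem 2). It rescales the criterion around the true coefficients, finds the limit in distribution of the resulting random convex function, and invokes a theorem on convergence of minimizers. McConville et al. (2017) present their coefficient theorem as a finite population counterpart of that result and refer to the thesis of McConville (2011) for proofs. I have not examined the text of the thesis, so the comparisons of method made here are with the other works cited. White, McConville, and Schumacher (2026) treat a logistic working model. They also assume $\lambda_N=o(\sqrt N)$ and reach the survey estimator through a central limit theorem for the penalized coefficients.

Other developments have different hypotheses or conclusions. Ta, Shao, Li, and Wang (2020) let $p$ grow under an assumed regression model. Dagdoug, Goga, and Haziza (2021, result 3.2) obtain a design-based consistency rate for the lasso estimator with growing $p$. An, Dagdoug, Haziza, and Tillé (2026) study general learners with cross-fitting. Sinai, Lei, Luo, and Zheng (2026) prove asymptotic normality under strongly Rayleigh designs, assuming that the fitted model has limited complexity and approaches a deterministic sequence.

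### 1.3 Comparison with Weighted Least Squares

The proof below evaluates the criterion in (2) only at $\hat{\boldsymbol\beta}_N$ and $\tilde{\boldsymbol\beta}_N$. Moving a distance $r$ away from $\tilde{\boldsymbol\beta}_N$ raises $Q$ by an amount of order $Nr^2$ and lowers the penalty by at most $\lambda_N\sqrt p\,r$. The lasso therefore lies within a distance of order $\lambda_N/N$ of weighted least squares, which has a closed form. The optimization problem is thus disposed of for each sample, before any limit is taken.

The ingredients are familiar. Tibshirani (1996) writes the residual sum of squares as a quadratic centered at least squares. Comparing two values of the criterion gives the "basic inequality" of lasso theory (Bühlmann and van de Geer 2011, chapter 6), although the comparison there is usually with the true coefficients. Setting quadratic growth against a Lipschitz perturbation is standard in optimization (Bonnans and Shapiro 2000, chapter 4). The treatment of weighted least squares is the usual survey linearization (Fuller 2009, section 2.2).

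The closest precedents for the strategy come from the classical linear model. Ewald and Schneider (2020) give an explicit correspondence between the lasso and least squares. Amann and Schneider (2018, lemma 1 and corollary 2) bound the difference between the adaptive lasso and least squares in finite samples and deduce asymptotic equivalence for small penalties. The contribution here is to reduce the design-based theory to one such comparison.

Section 2 states and proves the results of McConville et al. (2017). Section 3 treats three related estimators for which that paper gives only simulation evidence.

## 2. ASYMPTOTIC PROPERTIES OF THE COEFFICIENTS AND THE TOTAL

All the sampling errors that enter the argument can be collected in one matrix. Let $n$ be the sample size, and put $\boldsymbol w_i=(y_i,\boldsymbol x_i^T)^T$ and $\boldsymbol a(\boldsymbol b)=(1,-\boldsymbol b^T)^T$, so that $y_i-\boldsymbol x_i^T\boldsymbol b=\boldsymbol w_i^T\boldsymbol a(\boldsymbol b)$. Define

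$$
\boldsymbol Z_N=\frac{\sqrt n}{N}\sum_{i\in U}\boldsymbol x_i\boldsymbol w_i^T\Big(\frac{I_i}{\pi_i}-1\Big),
\qquad
\boldsymbol z_N^*=\frac{\sqrt n}{N}\sum_{i\in U}\boldsymbol w_i\Big(\frac{I_i}{\pi_i}-1\Big).
$$

Because of the intercept, $\boldsymbol z_N^*$ is the transposed top row of $\boldsymbol Z_N$. Stacking the columns of $\boldsymbol Z_N$ gives the vector $\boldsymbol z_N$ in equation (10) of McConville et al. (2017). Subtracting $t_y$ in (1) shows that, for every $\boldsymbol b$,

$$
\frac{\sqrt n}{N}\{\hat t(\boldsymbol b)-t_y\}=\boldsymbol a(\boldsymbol b)^T\boldsymbol z_N^*. \tag{3}
$$

### 2.1 Design Assumptions

Limits are taken along a sequence of populations $U=U_N$ and designs, with $N\to\infty$, $p$ fixed, and $n=n_N$ nonrandom. The penalty parameter may depend on the sample.

**D1.** $\lambda_N=o_{\mathrm p}(\sqrt N)$.

**D2.** $n/N\to\pi\in(0,1)$.

**D3.** The matrices
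$$
\hat{\boldsymbol C}_N=\frac1N\sum_{i\in s}\frac{\boldsymbol x_i\boldsymbol x_i^T}{\pi_i},
\qquad
\boldsymbol C_N=\frac1N\sum_{i\in U}\boldsymbol x_i\boldsymbol x_i^T
$$
are positive definite, $\hat{\boldsymbol C}_N-\boldsymbol C_N=o_{\mathrm p}(1)$, and $\boldsymbol C_N$ has a positive definite limit $\boldsymbol C$. Also, $N^{-1}\sum_{i\in U}\boldsymbol x_iy_i$ has a limit $\boldsymbol D$.

It follows that $\boldsymbol\beta_N\to\boldsymbol\beta^*=\boldsymbol C^{-1}\boldsymbol D$. Write $\boldsymbol a^*=\boldsymbol a(\boldsymbol\beta^*)$.

**D4.** The design covariance matrix of $\boldsymbol z_N$ has a limit $\boldsymbol\Sigma$. Its submatrix $\boldsymbol\Sigma_N^*=\mathrm{Var}_{\mathrm p}(\boldsymbol z_N^*)$ has a limit $\boldsymbol\Sigma^*$ for which $v=\boldsymbol a^{*T}\boldsymbol\Sigma^*\boldsymbol a^*>0$.

**D5.** $\boldsymbol z_N\xrightarrow{D}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$.

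**D6.** $\hat{\boldsymbol\Sigma}_N^*-\boldsymbol\Sigma_N^*=o_{\mathrm p}(1)$, where
$$
\hat{\boldsymbol\Sigma}_N^*=\frac n{N^2}\sum_{i,j\in s}\frac{\Delta_{ij}}{\pi_{ij}}\frac{\boldsymbol w_i\boldsymbol w_j^T}{\pi_i\pi_j}.
$$

For the total, (D1) can be replaced by the weaker condition

**D1′.** $\lambda_N=o_{\mathrm p}(N)$.

*Remark 1.* Conditions (D1)–(D6) are the six conditions of McConville et al. (2017), in their order, with two relaxations. The penalty may be random, and (D4) asks for $v>0$ where they ask for $\boldsymbol\Sigma$ to be positive definite. Their requirement implies $v>0$, because $\boldsymbol\Sigma^*$ is a principal submatrix of $\boldsymbol\Sigma$ and $\boldsymbol a^*\ne\boldsymbol 0$. In particular, the Horvitz-Thompson central limit theorem (D5) is a hypothesis of the original results as well.

*Remark 2.* The second relaxation has a purpose. When $p\ge1$, the coordinate for $x_{i0}x_{i1}=x_{i1}x_{i0}$ occurs twice in $\boldsymbol z_N$, so $\boldsymbol\Sigma$ is singular. The original condition is naturally read with repeated coordinates deleted, and it implies (D4) under that reading too.

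### 2.2 Asymptotic Results

The numbering matches that of McConville et al. (2017). By (D5), $\boldsymbol Z_N$ converges in distribution to a centered Gaussian matrix $\boldsymbol Z$. Label its columns $xy,xx_0,\dots,xx_p$ and partition $\boldsymbol\Sigma$ accordingly. The covariance matrix of $\boldsymbol Z\boldsymbol a^*$ is then

$$
\boldsymbol V=\Sigma^{(xyxy)}-\sum_{k=0}^p\beta_k^*\big\{\Sigma^{(xx_kxy)}+\Sigma^{(xyxx_k)}\big\}+\sum_{k=0}^p\sum_{l=0}^p\beta_k^*\beta_l^*\Sigma^{(xx_kxx_l)}. \tag{4}
$$

**Theorem 2.1** *If (D1)–(D5) hold, then*
$$
\sqrt N(\hat{\boldsymbol\beta}_N-\boldsymbol\beta_N)\xrightarrow{D}\mathcal N(\boldsymbol 0,\pi^{-1}\boldsymbol C^{-1}\boldsymbol V\boldsymbol C^{-1}).
$$

The original statement writes the middle term of (4) as $-2\sum_k\beta_k^*\Sigma^{(xx_kxy)}$. The matrix (4) is the symmetric part of that version. The two have the same quadratic form, and they coincide whenever the original is symmetric, as a covariance matrix must be.

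The next theorem concerns the total. It includes the GREG as the case $\lambda_N=0$, so it also gives the equivalence of the lasso estimator and the GREG.

**Theorem 2.2** *If (D1′) and (D2)–(D5) hold, then*
$$
\frac{\sqrt n}{N}(\hat t_{y,\mathrm{lasso}}-\hat t_{y,\mathrm{diff}})=o_{\mathrm p}(1)
\qquad\text{and}\qquad
\frac{\hat t_{y,\mathrm{lasso}}-t_y}{\{\mathrm{Var}_{\mathrm p}(\hat t_{y,\mathrm{diff}})\}^{1/2}}\xrightarrow{D}\mathcal N(0,1),
$$
*where*
$$
\mathrm{Var}_{\mathrm p}(\hat t_{y,\mathrm{diff}})=\sum_{i,j\in U}\Delta_{ij}\frac{y_i-\boldsymbol x_i^T\boldsymbol\beta_N}{\pi_i}\,\frac{y_j-\boldsymbol x_j^T\boldsymbol\beta_N}{\pi_j}.
$$
*The estimator is design consistent, with $N^{-1}(\hat t_{y,\mathrm{lasso}}-t_y)=O_{\mathrm p}(n^{-1/2})$.*

Confidence intervals are based on the residual variance estimator
$$
\hat V(\boldsymbol b)=\sum_{i,j\in s}\frac{\Delta_{ij}}{\pi_{ij}}\,\frac{y_i-\boldsymbol x_i^T\boldsymbol b}{\pi_i}\,\frac{y_j-\boldsymbol x_j^T\boldsymbol b}{\pi_j}
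=\frac{N^2}{n}\,\boldsymbol a(\boldsymbol b)^T\hat{\boldsymbol\Sigma}_N^*\boldsymbol a(\boldsymbol b), \tag{5}
$$
which is consistent with either fitted or population residuals.

**Theorem 2.3** *If (D1′) and (D2)–(D6) hold, then $\hat V(\hat{\boldsymbol\beta}_N)$ and $\hat V(\boldsymbol\beta_N)$ both equal $\mathrm{Var}_{\mathrm p}(\hat t_{y,\mathrm{diff}})+o_{\mathrm p}(N^2/n)$.*

**Corollary 1** *If (D1′) and (D2)–(D6) hold, then $\hat V(\hat{\boldsymbol\beta}_N)>0$ with probability tending to one, and*
$$
\{\hat V(\hat{\boldsymbol\beta}_N)\}^{-1/2}(\hat t_{y,\mathrm{lasso}}-t_y)\xrightarrow{D}\mathcal N(0,1).
$$

### 2.3 Proofs

Let $\|\cdot\|$ be the Euclidean norm and $\kappa_N>0$ the smallest eigenvalue of $\hat{\boldsymbol C}_N$. By (D3), $\hat{\boldsymbol C}_N\to\boldsymbol C$ in probability, so $\kappa_N^{-1}=O_{\mathrm p}(1)$. Expanding the quadratic $Q$ about its minimizer gives

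$$
Q(\boldsymbol b)-Q(\tilde{\boldsymbol\beta}_N)=N(\boldsymbol b-\tilde{\boldsymbol\beta}_N)^T\hat{\boldsymbol C}_N(\boldsymbol b-\tilde{\boldsymbol\beta}_N)\ge N\kappa_N\|\boldsymbol b-\tilde{\boldsymbol\beta}_N\|^2. \tag{6}
$$

*Proof of theorem 2.1.* Put $\boldsymbol d=\hat{\boldsymbol\beta}_N-\tilde{\boldsymbol\beta}_N$. The criterion in (2) is no larger at $\hat{\boldsymbol\beta}_N$ than at $\tilde{\boldsymbol\beta}_N$. Together with (6) and the triangle and Cauchy-Schwarz inequalities, this gives
$$
N\kappa_N\|\boldsymbol d\|^2\le Q(\hat{\boldsymbol\beta}_N)-Q(\tilde{\boldsymbol\beta}_N)\le\lambda_N\sum_{k=1}^p\big(|\tilde\beta_{Nk}|-|\hat\beta_{Nk}|\big)\le\lambda_N\sqrt p\,\|\boldsymbol d\|. \tag{7}
$$
Hence, for every sample,
$$
\|\hat{\boldsymbol\beta}_N-\tilde{\boldsymbol\beta}_N\|\le\frac{\sqrt p\,\lambda_N}{N\kappa_N}. \tag{8}
$$

Now let $e_i=y_i-\boldsymbol x_i^T\boldsymbol\beta_N$. The sample normal equations, followed by the population normal equations $\sum_{i\in U}\boldsymbol x_ie_i=\boldsymbol 0$, give
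$$
\sqrt n\,\hat{\boldsymbol C}_N(\tilde{\boldsymbol\beta}_N-\boldsymbol\beta_N)=\frac{\sqrt n}{N}\sum_{i\in s}\frac{\boldsymbol x_ie_i}{\pi_i}=\boldsymbol Z_N\boldsymbol a(\boldsymbol\beta_N).
$$
By (D2)–(D5) and Slutsky's theorem,
$$
\sqrt N(\tilde{\boldsymbol\beta}_N-\boldsymbol\beta_N)=\sqrt{N/n}\;\hat{\boldsymbol C}_N^{-1}\boldsymbol Z_N\boldsymbol a(\boldsymbol\beta_N)\xrightarrow{D}\pi^{-1/2}\boldsymbol C^{-1}\boldsymbol Z\boldsymbol a^*. \tag{9}
$$
The limit has the stated normal distribution. Under (D1), the bound (8) is $o_{\mathrm p}(N^{-1/2})$, so $\sqrt N(\hat{\boldsymbol\beta}_N-\boldsymbol\beta_N)$ has the same limit. ∎

*Proof of theorem 2.2.* Under (D1′), the bound (8) is $o_{\mathrm p}(1)$. Since (9) does not involve the penalty,
$$
\hat{\boldsymbol\beta}_N-\boldsymbol\beta_N=o_{\mathrm p}(1). \tag{10}
$$
By (D5), $\boldsymbol z_N^*=O_{\mathrm p}(1)$, so (3) gives
$$
\frac{\sqrt n}{N}(\hat t_{y,\mathrm{lasso}}-\hat t_{y,\mathrm{diff}})=\{\boldsymbol a(\hat{\boldsymbol\beta}_N)-\boldsymbol a(\boldsymbol\beta_N)\}^T\boldsymbol z_N^*=o_{\mathrm p}(1)
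$$
and
$$
\frac{\sqrt n}{N}(\hat t_{y,\mathrm{lasso}}-t_y)=\boldsymbol a(\hat{\boldsymbol\beta}_N)^T\boldsymbol z_N^*\xrightarrow{D}\mathcal N(0,v).
$$
The latter includes the consistency rate. The double sum in the theorem is the variance of $\sum_{i\in U}e_iI_i/\pi_i$, which differs from $\hat t_{y,\mathrm{diff}}$ by a constant. Taking variances in (3) at the nonrandom vector $\boldsymbol\beta_N$ and using (D4),
$$
\frac n{N^2}\mathrm{Var}_{\mathrm p}(\hat t_{y,\mathrm{diff}})=\boldsymbol a(\boldsymbol\beta_N)^T\boldsymbol\Sigma_N^*\boldsymbol a(\boldsymbol\beta_N)\to v>0. \tag{11}
$$
Dividing by the square root of (11) gives the standardized limit. ∎

*Proof of theorem 2.3 and corollary 1.* By (D4) and (D6), $\hat{\boldsymbol\Sigma}_N^*\to\boldsymbol\Sigma^*$ in probability. By (10), both $\boldsymbol a(\hat{\boldsymbol\beta}_N)$ and $\boldsymbol a(\boldsymbol\beta_N)$ tend in probability to $\boldsymbol a^*$. Thus (5) shows that $nN^{-2}\hat V(\hat{\boldsymbol\beta}_N)$ and $nN^{-2}\hat V(\boldsymbol\beta_N)$ tend in probability to $v$, and comparison with (11) proves the theorem. Since $v>0$, the ratio $\hat V(\hat{\boldsymbol\beta}_N)/\mathrm{Var}_{\mathrm p}(\hat t_{y,\mathrm{diff}})$ tends in probability to one. The corollary now follows from theorem 2.2. ∎

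## 3. ADAPTIVE AND CALIBRATED LASSO ESTIMATORS

The proofs for the total use no property of the lasso other than (10). By (6), that property is shared by any coefficient vector whose value of $Q$ is close enough to the minimum. This covers three more estimators of McConville et al. (2017, sections 1.4 and 3.1).

### 3.1 Adaptive Penalties and Model Calibration

Following Zou (2006), the adaptive lasso vector $\hat{\boldsymbol\beta}_N^{(AL)}$ minimizes
$$
Q(\boldsymbol b)+\lambda_N\sum_{k=1}^p\frac{|b_k|}{|\tilde\beta_{Nk}|}.
$$
If $\tilde\beta_{Nk}=0$, then $b_k$ is held at zero and its term is dropped. The adaptive lasso estimator of the total is $\hat t(\hat{\boldsymbol\beta}_N^{(AL)})$.

Model calibration (Wu and Sitter 2001) turns a fitted vector $\boldsymbol b$ into survey weights by forming the GREG with covariates $(1,\boldsymbol x_i^T\boldsymbol b)$. If $(\gamma_0,\gamma_1)$ are the weighted least squares coefficients of $y_i$ on these covariates, the resulting estimator is $\hat t(\boldsymbol b^c)$, where
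$$
\boldsymbol b^c=\gamma_0(1,0,\dots,0)^T+\gamma_1\boldsymbol b.
$$
When all slopes of $\boldsymbol b$ vanish, the regression is on the intercept alone and $\gamma_1=0$. The choices $\boldsymbol b=\hat{\boldsymbol\beta}_N$ and $\boldsymbol b=\hat{\boldsymbol\beta}_N^{(AL)}$ give the lasso and adaptive lasso calibration estimators.

### 3.2 Asymptotic Results

**Theorem 3.1** *If (D1′) and (D2)–(D5) hold, the conclusions of theorem 2.2 hold for the adaptive lasso estimator and for both calibration estimators. If (D6) also holds, so do the conclusions of theorem 2.3 and corollary 1, with $\hat V$ evaluated at each estimator's own coefficient vector.*

*Proof.* It suffices to show that each coefficient vector $\boldsymbol b_N$ satisfies
$$
Q(\boldsymbol b_N)-Q(\tilde{\boldsymbol\beta}_N)=o_{\mathrm p}(N). \tag{12}
$$
Then (6) and (9) give $\boldsymbol b_N-\boldsymbol\beta_N=o_{\mathrm p}(1)$, and the arguments following (10) apply unchanged.

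The ordinary lasso satisfies (12) by (7), (8), and (D1′). The adaptive penalty is nonnegative and is at most $p\lambda_N$ at $\tilde{\boldsymbol\beta}_N$, so
$$
0\le Q(\hat{\boldsymbol\beta}_N^{(AL)})-Q(\tilde{\boldsymbol\beta}_N)\le p\lambda_N=o_{\mathrm p}(N).
$$
Finally, the fit $\boldsymbol x_i^T\boldsymbol b$ is itself a candidate in the calibration regression. Hence $Q(\tilde{\boldsymbol\beta}_N)\le Q(\boldsymbol b^c)\le Q(\boldsymbol b)$, and calibration preserves (12). ∎

## 4. SUMMARY

With $p$ fixed and under the design conditions of section 2.1, the limit theory of the lasso survey regression estimator follows from inequality (7) and the closed form of weighted least squares. The inequality also separates the two requirements on the penalty. The order $o_{\mathrm p}(\sqrt N)$ makes shrinkage negligible relative to the sampling error of the coefficients. Inference for the total needs only consistent coefficients, for which $o_{\mathrm p}(N)$ is enough, and this applies equally to the adaptive and calibrated estimators.

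A penalty selected from the data is covered whenever it has the required order, but no claim is made here that cross-validation or any other particular rule achieves that order. As in the original theory, a growing number of covariates is not treated.
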